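# Dynamic Regret with Switching Cost Has a Phase Transition at Exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao et al. (2019) proved a dynamic regret bound of $O(T^{\frac1{\sigma+1}}D^{\frac{\sigma}{\sigma+1}})$ for an online method that sees each loss before acting and pays $\|x_t-x_{t-1}\|^\sigma$ to move. Here $T$ is the horizon, $D$ is the budget of dynamics, and $1\le\sigma\le2$. We determine how far this bound can be improved in Euclidean space. For convex losses the minimax regret is $\Theta(T^{1-\sigma/2}D^{\sigma/2})$. For strongly convex losses it is $\Theta(T^{\frac{4-3\sigma}{4-\sigma}}D^{\frac{2\sigma}{4-\sigma}})$ when $\sigma\le4/3$, and $\Theta(D)$ when $\sigma\ge4/3$. These rates are instances of one formula, which gives the minimax regret up to absolute constants for every convex switching cost between linear and quadratic growth, on every bounded convex domain. In particular, strongly convex losses admit horizon-free regret if and only if a move of length $r$ costs $O(r^{4/3})$.

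**Keywords:** dynamic regret, switching cost, online algorithms, strong convexity, minimax lower bound.

## 1 Introduction

Online decision making is commonly studied under two orders of play.

- In Online Algorithms (OA), the loss of a round is revealed and the method then responds.
- In Online Convex Optimization (OCO), the method commits to its decision before the loss is revealed.

Zhao et al. [19] compare the two through dynamic regret with switching cost $\|x_t-x_{t-1}\|^\sigma$. Their rate for OCO does not depend on $\sigma$, while their rate for OA improves as $\sigma$ grows. They give no lower bound for OA. Later work treats the endpoints $\sigma=1$ and $\sigma=2$, which leaves two questions.

- *What is the true dependence of the OA regret on the switching cost?*
- *How cheap must small moves be for the regret to stop growing with the horizon?*

We answer both with matching upper and lower bounds, summarized in Table 1. For strongly convex losses, the horizon disappears from the regret at the interior exponent $\sigma=4/3$. At this exponent the bound of [19] is $T^{3/7}D^{4/7}$, and the best later bound we know is $\widetilde O(T^{1/3}D^{2/3})$. The minimax regret is $\Theta(D)$.

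| Losses | Exponent | Earlier upper bound | Minimax regret |
|---|---|---|---|
| convex | $1<\sigma<2$ | $O(T^{\frac1{\sigma+1}}D^{\frac\sigma{\sigma+1}})$ [19] | $\Theta(T^{1-\frac\sigma2}D^{\frac\sigma2})$ |
| strongly convex | $1\le\sigma<\frac43$ | $\widetilde O(T^{\frac13}D^{\frac23})$ [12] | $\Theta(T^{\frac{4-3\sigma}{4-\sigma}}D^{\frac{2\sigma}{4-\sigma}})$ |
| strongly convex | $\frac43\le\sigma<2$ | $\widetilde O(T^{\frac13}D^{\frac23})$ [12] | $\Theta(D)$ |
| either | $\sigma=2$ | $O(D)$ [10, 16] | $\Theta(D)$ |

*Table 1. Regret in the OA setting, for unit diameter, fixed curvature and $1\le D\le T$.*

Our contributions are the following.

- We prove a lower bound for all randomized OA methods and a general switching cost. It uses only smooth quadratic losses with bounded gradients.
- We give a deterministic method that matches it, with no logarithmic or dimensional factor.
- For strongly convex losses and $\sigma>1$, we attain the optimal dependence on $T$ and $D$ without knowing $D$. Adaptation to $D$ is posed as future work in [19].
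- We show by example that retuning the mirror descent method of [19] does not give the strongly convex rates.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 introduces the formula and the method. Section 5 states the results, Section 6 gives the example, and Section 7 concludes. Proofs follow the references.

## 2 Related work

### 2.1 Competitive ratio and regret

For nonnegative strongly convex losses, constant competitive ratios are known under the quadratic switching cost [10] and, with smoothness, under the linear one [2]. Li, Qu and Li [13] bound the regret by the path length of the minimizers of the losses. Both the optimal cost and this path length can be of order $T$ when $D=1$, so these results do not determine the regret for a given budget.

### 2.2 Dynamic regret and switching cost

For convex losses and $\sigma=1$, Chen, Goel and Wierman [6] obtain $O(\sqrt{TD})$. Zhang et al. [17] make this bound adaptive and prove it optimal for OA. For $\sigma=2$, the greedy proximal method has regret $O(1+D)$ [10, 16]. The upper bound in the first row of Table 1 also follows from that analysis and Young's inequality. The main difficulty lies in the strongly convex rows.

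For strongly convex losses in OCO without switching cost, Baby and Wang [4, 5] establish the rate $\widetilde\Theta(T^{1/3}D^{2/3})$, and [14, 15] remove the dependence on the dimension. The closest work to ours is by Li and Zhang [12]. They prove the same rate in OCO with a linear switching cost. Since $r^\sigma\le r$ on $[0,1]$, their upper bound applies to our problem. Their lower bound does not cover OA with $\sigma>1$, and we improve on the rate polynomially for every such $\sigma$.

## 3 Preliminaries

### 3.1 Dynamic regret with switching cost

In round $t$, an OA method observes $f_t$ and then chooses $x_t\in\mathcal X$. Given a switching cost function $c$, define

$$\mathrm{cost}(x)=\sum_{t=1}^Tf_t(x_t)+\sum_{t=2}^Tc(\|x_t-x_{t-1}\|),\qquad \mathcal L_D^T=\Big\{y\in\mathcal X^T:\sum_{t=2}^T\|y_t-y_{t-1}\|\le D\Big\}.$$

The regret of a possibly randomized method $A$, and the minimax regret, are

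$$\mathcal R_D^A=\mathbb E\,\mathrm{cost}(x)-\min_{y\in\mathcal L_D^T}\mathrm{cost}(y),\qquad \mathcal R^*=\inf_A\sup_{f_1,\dots,f_T}\mathcal R_D^A .$$

The choice $c(r)=r^\sigma$ gives the regret of [19].

### 3.2 Notations and assumptions

The norm is Euclidean, and $B_\Phi(u,v)=\Phi(u)-\Phi(v)-\langle\nabla\Phi(v),u-v\rangle$. A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with integers $i,j\ge0$. The average of $x_t$ over $t\in I$ is $\bar x_I$.

**Assumption 1.**

- $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $1$.
- Each $f_t$ is continuous, and $f_t-\frac\alpha2\|\cdot\|^2$ is convex on $\mathcal X$, for a known $\alpha\in[0,1]$.
- $c$ is convex on $[0,1]$, with $c(0)=0$ and $c(1)=1$, and $c(r)/r^2$ is nonincreasing.
- $T\ge3$ and $1\le D\le T$.

It follows that $c(r)/r$ is nondecreasing and $r^2\le c(r)\le r$. Also $c$ is $2$-Lipschitz, because it is nondecreasing and convex and $(1-c(r))/(1-r)\le2$.

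The unit diameter and $c(1)=1$ are choices of units. The case $\alpha>1$ has the same rates in $T$ and $D$, as shown after the proof of Theorem 3.

## 4 Minimax regret with generalized switching cost

### 4.1 Formulation

We will show that $\mathcal R^*$ is within absolute constant factors of

$$\Gamma=\sup_{0<s\le1}\ \min\left\{T\,c(s),\ \ \frac{D\,c(s)}{s^2},\ \ \frac{D\,c(s)^{3/2}}{\sqrt\alpha\,s^2}\right\}.\tag{1}$$

The last entry is $+\infty$ when $\alpha=0$. Besides the powers $r^\sigma$, this covers mixtures of powers and Huber costs.

### 4.2 Algorithm

The decision is a rarely moving anchor plus one correction at each spatial scale. The parameters are $p\in(1,4/3]$, $\Lambda>0$ and $\mu\in[0,\Lambda]$. Put

$$b=4-\frac4p\in(0,1],\qquad K=\lceil\log_4T\rceil,\qquad\delta_k=2^{-k},\qquad\Phi_k(z)=\frac\Lambda p\,\delta_k^{\,b-p}\|z\|^p,$$

and write $B_k=B_{\Phi_k}$ for $0\le k\le K$.

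**Algorithm 1 (anchored multiscale descent).** Choose $x_0\in\mathcal X$. Set $a_0=a_1=x_0$ and $z_{k,0}=0$, and open the first phase. For $t=1,\dots,T$:

1. Observe $f_t$. Let $(z_{k,t})_{k=0}^K$ minimize
$$f_t\Big(a_t+\sum_kz_k\Big)+\sum_k\Big(\mu\delta_k\|z_k\|+B_k(z_k,z_{k,t-1})\Big)$$
subject to $\|z_k\|\le\delta_k$ for all $k$ and $a_t+\sum_kz_k\in\mathcal X$.
2. Play $x_t=a_t+\sum_kz_{k,t}$.
3. Check whether some dyadic interval $I$, ending at $t$ and contained in the current phase, satisfies
$$\mu\,|I|\,\|\bar x_I-a_t\|^{2-b}\ge\Lambda.\tag{2}$$
If so, set $a_{t+1}=\bar x_I$ for one such $I$, and open a new phase at round $t+1$. Otherwise set $a_{t+1}=a_t$.

The anchor stays in $\mathcal X$, so the convex program in Step 1 is feasible. The method stores $O(\log T)$ vectors.

Several ingredients have precedents. Cutkosky and Orabona [8] exploit strong convexity by centering a learner at an average of past decisions. Adding the outputs of learners is due to Cutkosky [7], and Jacobsen and Cutkosky [11] use sums of norm-penalized mirror descents for dynamic regret. Step 3 is related to the restart test of [3] and uses the intervals of [9]. What is new here is the choice of regularizers, which makes the sum over scales geometric (Lemma 1), and its combination with an anchor that loses only a constant factor (Lemma 3).

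## 5 Theoretical analysis

### 5.1 Tight bounds for dynamic regret with switching cost

Assumption 1 is in force throughout. For $\delta\in(0,1]$, let $\omega_\delta(r)=\min\{r^b,\delta^{b-1}r\}$.

**Theorem 1.** *For each $p\in(1,4/3]$ there are positive constants $\kappa_p\le1\le M_p$ and $C_p$ with the following property. Let $\lambda>0$ satisfy $\lambda\ge\alpha$, and run Algorithm 1 with $\mu=\kappa_p\alpha$ and $\Lambda=M_p\lambda$. Then, for every $y\in\mathcal X^T$ and every $\delta\in(0,1]$,*

$$\begin{aligned}&\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big)+\sum_{t=2}^T\Big(\alpha^{1-\frac p2}\lambda^{\frac p2}\|x_t-x_{t-1}\|^p+\lambda\|x_t-x_{t-1}\|^2\Big)\\&\qquad\le C_p\Big(\lambda+\alpha T\delta^2+\lambda\sum_{t=2}^T\omega_\delta(\|y_t-y_{t-1}\|)\Big).\end{aligned}$$

At $p=4/3$ we have $\omega_\delta(r)=r$. Letting $\delta\to0$ bounds the left side by $C_{4/3}\lambda(1+D)$ on $\mathcal L_D^T$. This one case is optimal for every switching cost.

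**Theorem 2 (upper bound).** *Take $p=4/3$ and $\lambda=\Gamma/D$ in Theorem 1. There is an absolute constant $C$ such that, for all $y\in\mathcal L_D^T$,*

$$\mathrm{cost}(x)-\sum_{t=1}^Tf_t(y_t)\le C\,\Gamma .$$

*In particular, $\mathcal R^*\le C\,\Gamma$.*

**Theorem 3 (lower bound).** *On every domain $\mathcal X$, we have $\mathcal R^*\ge10^{-5}\,\Gamma$. This holds even for quadratic losses whose gradients are $1$-Lipschitz and have norm at most $6$ on $\mathcal X$.*

**Corollary 1 (phase transition).** *Let $c(r)=r^\sigma$ with $1\le\sigma\le2$. Up to absolute constant factors, $\mathcal R^*$ equals*

$$\Gamma=\begin{cases}\min\Big\{T^{1-\frac\sigma2}D^{\frac\sigma2},\ \ \alpha^{-\frac{\sigma}{4-\sigma}}\,T^{\frac{4-3\sigma}{4-\sigma}}D^{\frac{2\sigma}{4-\sigma}}\Big\},&\sigma\le4/3,\\[6pt]\min\Big\{T^{1-\frac\sigma2}D^{\frac\sigma2},\ \ \alpha^{-\frac{2-\sigma}\sigma}D\Big\},&\sigma\ge4/3.\end{cases}$$

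*For $\alpha=0$, only the first entry is present.*

**Corollary 2 (horizon-free regret).** *Fix $c$, $D$ and $\alpha>0$. Then $\mathcal R^*$ stays bounded as $T\to\infty$ if and only if $c(r)=O(r^{4/3})$ as $r\to0$.*

**Corollary 3 (unknown budget).** *Let $c(r)=r^\sigma$ with $1<\sigma\le2$, and let $\alpha>0$. Take $p=\min\{\sigma,4/3\}$ and $\lambda=\alpha^{1-2/\sigma}$ in Theorem 1. This method has regret $O_\sigma(\Gamma)$ simultaneously for all $1\le D\le\alpha^{2/\sigma}T$. Its regret against any sequence that changes value at most $S$ times is $O_\sigma(\lambda(1+S))$.*

By Corollary 1, curvature does not improve the rate for larger $D$.

**Remark 1 (one gradient per round).** The method of [19] assumes $L$-Lipschitz gradients and queries only $g_t=\nabla f_t(x_{t-1})$. This information suffices here too. Let $\hat f_t(x)=\langle g_t,x-x_{t-1}\rangle+\frac\alpha2\|x-x_{t-1}\|^2$. Then
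$$f_t(x_t)-f_t(y)\le\hat f_t(x_t)-\hat f_t(y)+L\,c(\|x_t-x_{t-1}\|).$$
Theorem 2, applied to $\hat f_t/(1+L)$, gives regret at most $C(1+L)^{3/2}\Gamma$.

**Remark 2 (the OCO setting).** Suppose the losses are $G$-Lipschitz and $\alpha>0$. Following the standard reduction (see [1]), apply Theorem 2 to $f_t/(1+G)$ with linear switching cost, and play $x_{t-1}$ in round $t$. For every admissible $c$, the resulting cost is at most $\sum_tf_t(x_t)+(1+G)\sum_t\|x_t-x_{t-1}\|$. The regret is therefore $O((1+G)^{4/3}\alpha^{-1/3}T^{1/3}D^{2/3})$. This removes the logarithmic factor of [12] when $D$ is known.

### 5.2 Insights

This subsection is informal.

**Where the exponent 4/3 comes from.** Take $\alpha=1$. Random gradients of size $s^{\sigma-1}$ let an OA method earn only about $s^\sigma$ per round. A comparator that knows their sum over $n$ rounds earns more by shifting a distance $\delta\approx s\sqrt n$. Curvature charges it $\delta^2$ per round, so the shift pays as long as $\delta^2\lesssim s^\sigma$.

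At equality, one shift creates regret $n\delta^2\approx\delta^{4-4/\sigma}$ and uses $\delta$ of the budget. When $\sigma<4/3$, many small shifts are best for the adversary, and a longer horizon leaves room for more of them. When $\sigma>4/3$, large shifts are best and extra time is useless.

**The transition is specific to OA.** In OCO, strongly convex losses force regret $\Omega(T^{1/3}D^{2/3})$ even when moving is free [12], and the comparator's switching cost is at most $D$. With Remark 2, the OCO rate is thus the same for every $c$ when $D=o(T)$. The contrast between the two settings observed in [19] persists under strong convexity.

## 6 A hard example for mirror descent

We report no experiments. Instead we test MD-OA, the method of [19], on explicit instances. On $\mathcal X=[-\frac12,\frac12]$ with the Euclidean mirror map, it starts at $x_0=0$ and projects $x_{t-1}-\gamma f_t'(x_{t-1})$ onto $\mathcal X$.

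**Proposition 1.** *Let $c(r)=r^\sigma$ with $1\le\sigma<2$, and let $T$ be even. For every learning rate $\gamma\in(0,1]$, there are losses with $f_t''=1$ on which MD-OA has regret $\Omega_\sigma(T^{1-\sigma/2}D^{\sigma/2})$.*

For $\sigma=4/3$ and $D=1$, every such learning rate therefore suffers $\Omega(T^{1/3})$, while Algorithm 1 suffers $O(1)$.

## 7 Conclusion and future work

Formula (1) gives the minimax dynamic regret of OA up to absolute constants. It identifies $r^{4/3}$ as the boundary of horizon-free regret for strongly convex losses.

Our proofs use the Euclidean norm, whereas [19] allows other norms. It remains to find the critical exponent in other geometries, to adapt to an unknown $\alpha$, and to determine the sharp dependence on $\alpha$ as $\alpha\to\infty$.

## Proofs

In Lemmas 1–3 and the proof of Theorem 1, $\lesssim$ hides a factor that depends only on $p$. In particular, it does not depend on $\mu$ or $\Lambda$. Define

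$$\psi_{\mu,\Lambda}(r)=\mu^{1-\frac p2}\Lambda^{\frac p2}r^p+\Lambda r^2,\qquad N_t=\sum_k\Big(\mu\delta_k\|z_{k,t}\|+B_k(z_{k,t},z_{k,t-1})\Big).$$

**Lemma 1 (movement of the corrections).** *Let $\Delta_t=\sum_k(z_{k,t}-z_{k,t-1})$. Then*
$$\sum_{t=1}^T\psi_{\mu,\Lambda}(\|\Delta_t\|)\lesssim\sum_{t=1}^TN_t .$$

*Proof.* Put $q=1-b/2=(2-p)/p$, so that $1/2\le q<2-p$. Fix $t$ and let
$$s_k=\max\{\|z_{k,t}\|,\|z_{k,t-1}\|\}/\delta_k\le1 .$$
Scales with $s_k=0$ contribute nothing and are omitted. Define

$$Q=\sum_k\delta_k^{-2q}s_k^{p-2}\|z_{k,t}-z_{k,t-1}\|^2,\qquad H=\sum_k\delta_k^2s_k,\qquad S=\sum_k\delta_k^{2q}s_k^{2-p}.$$

At $z\ne0$, the Hessian of $\|z\|^p/p$ is at least $(p-1)\|z\|^{p-2}$ times the identity. Its gradient is absolutely continuous along segments. Taylor's formula therefore gives
$$\sum_kB_k(z_{k,t},z_{k,t-1})\ge\tfrac{p-1}2\Lambda Q .$$

By Cauchy–Schwarz, $\|\Delta_t\|^2\le QS$. Since $2q\ge1$, we have $S\le2$. Since $s_k\le\min\{1,H/\delta_k^2\}$, we also have

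$$S\le\sum_{\delta_k^2\le H}\delta_k^{2q}+H^{2-p}\sum_{\delta_k^2>H}\delta_k^{-2(2-p-q)}\lesssim H^q,$$

because both series are geometric and $q$ and $2-p-q$ are positive. Using $qp/2=1-p/2$,

$$\psi_{\mu,\Lambda}(\|\Delta_t\|)\lesssim(\mu H)^{1-\frac p2}(\Lambda Q)^{\frac p2}+\Lambda Q\lesssim\mu H+\Lambda Q .$$

Finally, $H\le\sum_k\delta_k(\|z_{k,t}\|+\|z_{k,t-1}\|)$. Sum over $t$ and use $z_{k,0}=0$. ∎

**Lemma 2 (splitting a vector into scales).** *Let $\delta=\delta_j$ with $0\le j\le K$. There are maps $\pi_0,\dots,\pi_K$ on the unit ball with $\pi_k(0)=0$, $\|\pi_k(w)\|\le\delta_k$ and $\sum_k\pi_k(w)=w$, such that*

$$\sum_k\delta_k\|\pi_k(w)\|\le\delta^2+6\|w\|^2,\qquad\sum_k\delta_k^{b-1}\|\pi_k(w)-\pi_k(w')\|\lesssim\omega_\delta(\|w-w'\|).$$

*Proof.* For $\rho\in[0,1]$, set

$$\ell_k(\rho)=\begin{cases}\min\{\rho,\delta_k\}-\min\{\rho,\delta_{k+1}\},&k<j,\\ \min\{\rho,\delta_j\},&k=j,\\0,&k>j.\end{cases}$$

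These functions are nonnegative and nondecreasing, and they sum to $\rho$. For a unit vector $e$, define $\pi_k(\rho e)=\ell_k(\rho)e$. When $k<j$, $\ell_k(\rho)$ vanishes unless $\delta_k<2\rho$. This gives the first inequality, since $\sum_{\delta_k<2\rho}\delta_k^2\le\frac{16}3\rho^2$.

Let $w=\rho e$ and $w'=\rho'e'$ with $\rho\le\rho'$, and put $r=\|w-w'\|$. Then $r^2=(\rho'-\rho)^2+\rho\rho'\|e-e'\|^2$. Hence

$$\sum_k\|\pi_k(w)-\pi_k(w')\|\le\sum_k\big(\ell_k(\rho')-\ell_k(\rho)+\ell_k(\rho)\|e-e'\|\big)=\rho'-\rho+\rho\|e-e'\|\le2r .$$

Only scales $k\le j$ contribute, so the weighted sum is at most $2\delta^{b-1}r$. Alternatively, the scales with $\delta_k>r$ contribute at most $2r^b$, and the others at most $2\sum_{\delta_k\le r}\delta_k^b\lesssim r^b$. ∎

**Lemma 3 (the anchor).** *For every $v_1,\dots,v_T\in\mathcal X$, with $v_0=x_0$,*

$$\mu\sum_{t=1}^T\|v_t-a_t\|^2+\Lambda\sum_{t=1}^T\|a_t-a_{t-1}\|^b\lesssim\mu\sum_{t=1}^T\|x_t-v_t\|^2+\Lambda\sum_{t=1}^T\|v_t-v_{t-1}\|^b .$$

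*Proof.* If $\mu=0$, the anchor never moves and the left side vanishes. Otherwise put $\nu=\mu/\Lambda\in(0,1]$. Since $b\le1$, the function $\|\cdot\|^b$ obeys the triangle inequality. Let phase $i$ consist of the rounds $J_i$ and begin at $t_i$. Define

$$E_i=\nu\sum_{t\in J_i}\|x_t-v_t\|^2,\qquad V_i=\sum_{t\in J_i}\|v_t-v_{t-1}\|^b,\qquad U_i=\|v_{t_i-1}-a_{t_i}\|^b .$$

Note that $U_1=0$.

*Step 1: moves of the anchor.* Consider a phase $i$ other than the last, ended by the interval $I$. Put $r_i=\|\bar x_I-a_{t_i}\|>0$ and $g=\|\bar x_I-\bar v_I\|$. The points $v_t$ with $t\in J_i\cup\{t_i-1\}$ have a convex hull of diameter at most $V_i^{1/b}$. Thus

$$r_i^b\le g^b+V_i+U_i,\qquad U_{i+1}\le g^b+V_i.\tag{3}$$

Jensen's inequality and (2) give $E_i\ge\nu|I|g^2\ge g^2r_i^{b-2}$. If $g^b>r_i^b/3$, then
$$g^b=g^2g^{b-2}\le3^{2/b}g^2r_i^{b-2}\le3^{2/b}E_i .$$
So in every case $g^b\le r_i^b/3+3^{2/b}E_i$. Combining this with (3),

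$$g^b\le\tfrac12(U_i+V_i)+\tfrac32\,3^{2/b}E_i,\qquad U_{i+1}\le\tfrac12U_i+\tfrac32V_i+\tfrac32\,3^{2/b}E_i .$$

Summing the last inequality bounds $\sum_iU_i$. Then (3) bounds $\sum_ir_i^b$, and we obtain

$$\sum_iU_i+\sum_ir_i^b\lesssim\sum_i(E_i+V_i).\tag{4}$$

*Step 2: distance to the anchor.* Fix any phase $i$ and write $a=a_{t_i}$. Cut $J_i$ greedily into pieces. A piece starting at $\tau$ has $h=\|v_\tau-a\|$, and it continues within the phase as long as $\|v_t-v_\tau\|\le h/4$.

A piece with $n+1$ rounds contributes at most $2\nu(n+1)h^2$ to $\nu\sum_t\|v_t-a\|^2$. Also $\nu h^2\le h^b$, since $\nu,h\le1$.

Suppose $n\ge1$ and $h>0$. The first $n$ rounds of the piece contain a dyadic interval $I$ with $|I|\ge n/4$. The phase continued after $I$, so $\nu|I|\,\|\bar x_I-a\|^{2-b}<1$. There are two cases.

- If $\|\bar x_I-a\|\ge h/2$, then $\nu|I|h^2\le4h^b$.
- Otherwise $\|\bar x_I-\bar v_I\|\ge h/4$, because $\|\bar v_I-a\|\ge3h/4$. Jensen's inequality gives $|I|h^2\le16\sum_{t\in I}\|x_t-v_t\|^2$.

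Each piece therefore contributes at most a constant times the sum of $h^b$ and its own share of $E_i$.

Between the start of a piece and the start of the next, $v$ is displaced by more than $h/4$. So the values $h^b$ of all pieces but the last sum to at most $4V_i$. The last piece has $h^b\le U_i+V_i$. Hence
$$\nu\sum_{t\in J_i}\|v_t-a\|^2\lesssim E_i+V_i+U_i .$$
Sum over $i$, apply (4), and multiply by $\Lambda$. ∎

For the two lower-bound lemmas, translate $\mathcal X$ so that a diameter has endpoints $\pm e/2$, where $\|e\|=1$. Then $\|x\|\le1$ and $|\langle e,x\rangle|\le1/2$ on $\mathcal X$. The losses are drawn before play, so a bound on the average regret also holds for some fixed sequence of losses.

Lemma 4 adapts the standard blocks of random signs [18, 19] by matching their size to the switching cost. Lemma 5 uses the sensitivity of the offline optimum to a future loss, an idea also used in [13].

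**Lemma 4 (slow shifts).** *Let $s\in(0,1]$ and $\rho=\min\{1,\sqrt{c(s)/\alpha}\}$. If $\rho\ge256s$, then*
$$\mathcal R^*\ge\tfrac1{512}\,c(s)\min\{T,\ D\rho/s^2\}.$$

*Proof.* Set

$$n=\min\Big\{\Big\lfloor\frac T2\Big\rfloor,\Big\lfloor\frac{\rho^2}{64s^2}\Big\rfloor\Big\},\qquad m=\min\Big\{\Big\lfloor\frac T{2n}\Big\rfloor,\Big\lfloor\frac D\rho\Big\rfloor\Big\},\qquad r=4s\sqrt n .$$

Then $m,n\ge1$, $r\le\rho/2$ and $\alpha r^2\le c(s)/4$. If $n=\lfloor T/2\rfloor$, then $m=1$ and $mn\ge T/3$. Otherwise $n\ge\max\{1024,\rho^2/(128s^2)\}$. In both cases,

$$mn\ge\min\Big\{\frac T4,\ \frac{D\rho}{256s^2}\Big\}.\tag{5}$$

*The losses.* Form $m$ blocks of $2n$ rounds. In the first half of each block, use $f_t(x)=\frac\alpha2\|x\|^2$. In the second half, use

$$f_t(x)=\frac\alpha2\|x\|^2+\frac{c(s)}s\,\xi_t\langle e,x\rangle,$$

where the $\xi_t$ are independent uniform signs. Let $S_i$ be the sum of the signs in block $i$, and let $u_i=-r\,\mathrm{sign}(S_i)\,e\in\mathcal X$. After the last block, use $f_t(x)=\frac\alpha2\|x-u_m\|^2$.

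*The method's cost.* For all $h\in[0,1]$,
$$c(h)-\frac{c(s)}s\,h\ge-c(s).$$
This is immediate for $h\le s$, and the left side is nonnegative for $h\ge s$. In a round with a sign, $x_{t-1}$ is independent of $\xi_t$, so
$$\mathbb E\,\xi_t\langle e,x_t\rangle=\mathbb E\,\xi_t\langle e,x_t-x_{t-1}\rangle\ge-\mathbb E\|x_t-x_{t-1}\|.$$
Such a round has $t\ge2$, so its move is charged, and its expected cost is at least $-c(s)$. All other rounds have nonnegative cost. Hence $\mathbb E\,\mathrm{cost}(x)\ge-mn\,c(s)$.

*The comparator's cost.* The comparator stays at $u_1$ in block 1. In block $i\ge2$, it moves from $u_{i-1}$ to $u_i$ in $n$ equal steps during the first half, and then stays. Its path length is at most $2rm\le D$. Its cost has three parts.

- Hölder's inequality gives $\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}/(\mathbb ES_i^4)^{1/2}\ge\sqrt n/2$. So the linear terms contribute at most $-2n\,c(s)$ per block in expectation.
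- The quadratic terms contribute at most $n\alpha r^2\le n\,c(s)/4$ per block.
- Movement occurs only if $m\ge2$, and then $n\ge1024$. Each step has length at most $2r/n=8s/\sqrt n\le s/4$. By convexity, movement costs at most $n\,c(s)/4$ per block.

Thus $\mathbb E\,\mathrm{cost}(y)\le-\frac32mn\,c(s)$. The expected regret is at least $mn\,c(s)/2$, and (5) finishes the proof. ∎

**Lemma 5 (sudden shifts).** $\mathcal R^*\ge D/360$.

*Proof.* Let $m=\min\{\lfloor T/3\rfloor,\lfloor(D+1)/2\rfloor\}\ge D/5$. Use
$$f_t(x)=\tfrac12\|x\|^2-5\xi_t\langle e,x\rangle .$$
The sequence $\xi$ consists of $m$ triples $(-1,0,\eta_i)$, with independent uniform signs $\eta_i$, followed by copies of $\eta_m$.

Replacing every $x_t$ by $\langle e,x_t\rangle e$ does not increase the cost. After that, neither does replacing $x_t$ by $\xi_te/2$ whenever $\xi_t\ne0$. Indeed, along this move the loss falls at rate at least $4.5$, while the two adjacent switching costs rise at total rate at most $4$. Both changes can be made online, so we may assume the method has made them.

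For such a sequence, let $\zeta_ie$ be the middle decision of triple $i$. The cost is a term depending only on the signs, plus $\sum_iF_{\eta_i}(\zeta_i)$, where

$$F_\eta(\zeta)=\tfrac12\zeta^2+c(\tfrac12+\zeta)+c(\tfrac12-\eta\zeta),\qquad|\zeta|\le\tfrac12 .$$

Both $F_1$ and $F_{-1}$ are $1$-strongly convex. The function $F_1$ is even, so its minimizer is $0$. The left derivative of $c$ at $r>0$ is at least $c(r)/r\ge r$. So the left derivative of $F_{-1}$ is at least $1+3\zeta$, and its minimizer $\zeta^*$ is at most $-1/3$.

Since $\zeta_i$ is independent of $\eta_i$,

$$\mathbb E\big[F_{\eta_i}(\zeta_i)-\min F_{\eta_i}\big]\ge\tfrac14\,\mathbb E\big[\zeta_i^2+(\zeta_i-\zeta^*)^2\big]\ge\tfrac1{72}.$$

The comparator that uses the minimizer in every triple has path length at most $2m-1\le D$. The expected regret is therefore at least $m/72$. ∎

**Proof of Theorem 1.** Begin with arbitrary $0\le\mu\le\Lambda$ and with $\delta=\delta_j$ for some $j\le K$. Put $y_0=x_0$ and

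$$w_{k,t}=\pi_k(y_t-a_t),\qquad W=\sum_{t=1}^T\omega_\delta(\|y_t-y_{t-1}\|).$$

The function $\omega_\delta$ is concave and nondecreasing and vanishes at $0$, so it is subadditive.

*Step 1: one round.* We use the standard three-point inequality. Suppose $Z$ minimizes $J$ on a convex set, $\Psi$ is differentiable, and $J-\Psi$ is convex. Differentiating along the segment from $Z$ to a feasible $Z'$ gives $J(Z')\ge J(Z)+B_\Psi(Z',Z)$.

Apply this to the objective of Algorithm 1, with
$$\Psi=\frac\alpha2\Big\|a_t+\sum_kz_k\Big\|^2+\sum_k\Phi_k(z_k)$$
and the feasible point $(w_{k,t})_k$. It gives

$$\begin{aligned}&f_t(x_t)-f_t(y_t)+\frac\alpha2\|x_t-y_t\|^2+N_t\\&\qquad\le\sum_k\Big(\mu\delta_k\|w_{k,t}\|+B_k(w_{k,t},z_{k,t-1})-B_k(w_{k,t},z_{k,t})\Big).\end{aligned}\tag{6}$$

*Step 2: summation.* On the ball of radius $\delta_k$ we have $\|\nabla\Phi_k\|\le\Lambda\delta_k^{b-1}$. Hence
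$$B_k(w_{k,t},z_{k,t-1})\le B_k(w_{k,t-1},z_{k,t-1})+2\Lambda\delta_k^{b-1}\|w_{k,t}-w_{k,t-1}\|.$$
The divergences now telescope from $B_k(0,0)=0$. By Lemma 2 and subadditivity, the right sides of (6) sum to $\lesssim Y$, where

$$Y=\mu T\delta^2+\Lambda W+\mu\sum_t\|y_t-a_t\|^2+\Lambda\sum_t\|a_t-a_{t-1}\|^b .$$

Next, $x_t-x_{t-1}=\Delta_t+a_t-a_{t-1}$. Since $\mu\le\Lambda$ and $\|a_t-a_{t-1}\|\le1$,
$$\psi_{\mu,\Lambda}(\|x_t-x_{t-1}\|)\le2\psi_{\mu,\Lambda}(\|\Delta_t\|)+4\Lambda\|a_t-a_{t-1}\|^b .$$
By Lemma 1, there is $\varepsilon>0$, depending only on $p$, such that

$$\sum_t\Big(f_t(x_t)-f_t(y_t)+\varepsilon\,\psi_{\mu,\Lambda}(\|x_t-x_{t-1}\|)+\frac\alpha2\|x_t-y_t\|^2\Big)\lesssim Y.\tag{7}$$

*Step 3: removing the anchor.* Set $v_0=y_0$. Let $v_t=v_{t-1}$ if $\|y_t-v_{t-1}\|\le\delta$, and $v_t=y_t$ otherwise. Then $\|v_t-y_t\|\le\delta$ for all $t$.

Each jump of $v$ has a length $r>\delta$, for which $r^b=\omega_\delta(r)$. Subadditivity gives $\sum_t\|v_t-v_{t-1}\|^b\le W$. Apply Lemma 3, together with
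$$\|y_t-a_t\|^2\le2\|v_t-a_t\|^2+2\delta^2,\qquad\|x_t-v_t\|^2\le2\|x_t-y_t\|^2+2\delta^2 .$$
The left side of (7) is then at most

$$C'\Big(\mu T\delta^2+\Lambda W+\mu\sum_t\|x_t-y_t\|^2\Big),$$

where $C'\ge1$ depends only on $p$.

*Step 4: the parameters.* Choose $\kappa_p=1/(2C')$. With $\mu=\kappa_p\alpha$, the sums of $\|x_t-y_t\|^2$ cancel. Then choose $M_p\ge1$ so that $\varepsilon M_p\ge1$ and $\varepsilon\kappa_p^{1-p/2}M_p^{p/2}\ge1$. With $\Lambda=M_p\lambda$, we have $\mu\le\Lambda$ and $\varepsilon\psi_{\mu,\Lambda}\ge\psi_{\alpha,\lambda}$. The first term of $W$ is at most $1$, so the theorem holds for $\delta=\delta_j$.

For a general $\delta$, take the largest $j\le K$ with $\delta_j\ge\delta$. Then $\omega_{\delta_j}\le\omega_\delta$ and $\alpha T\delta_j^2\le4\alpha T\delta^2+\lambda$. ∎

**Proof of Theorem 2.** Taking $s=1$ in (1) gives $\Gamma\ge D$, so $\lambda\ge1\ge\alpha$. For every $s\in(0,1]$, one of the three entries in (1) is at most $\Gamma$. Solving each possibility for $c(s)$ gives

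$$c(s)\le\frac\Gamma T+\lambda s^2+\alpha^{1/3}\lambda^{2/3}s^{4/3}.$$

Apply this to each move, and use Theorem 1 with $p=4/3$ and $\delta\to0$. We obtain

$$\mathrm{cost}(x)-\sum_tf_t(y_t)\le\Gamma+C_{4/3}\lambda(1+D)\le(1+2C_{4/3})\Gamma .\qquad∎$$

**Proof of Theorem 3.** Fix $s$, and define $\rho$ as in Lemma 4. The minimum in (1) equals $c(s)\min\{T,D\rho/s^2\}$.

If $\rho\ge256s$, this is at most $512\,\mathcal R^*$ by Lemma 4. Otherwise it is at most $256D\,c(s)/s\le256D$, and hence at most $92160\,\mathcal R^*$ by Lemma 5. Take the supremum over $s$. The losses in both lemmas have the stated regularity. ∎

*The case $\alpha>1$.* Lemma 4 holds unchanged. In Lemma 5, multiply the losses by $\alpha$. Then $\zeta^*\le-1/(\alpha+2)$, and each triple gives regret at least $\alpha/(8(\alpha+2)^2)\ge1/(72\alpha)$. Theorem 2 can be used with curvature $1$. Hence $10^{-5}\Gamma/\alpha\le\mathcal R^*\le C\sqrt\alpha\,\Gamma$.

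**Proof of Corollary 1.** The three entries of (1) are $Ts^\sigma$, $Ds^{\sigma-2}$ and $D\alpha^{-1/2}s^{3\sigma/2-2}$.

For $\sigma\le4/3$, the first increases and the other two do not. The supremum equals $Ts^\sigma$ at the first crossing,
$$s=\min\Big\{\sqrt{D/T},\ \big(D/(T\sqrt\alpha)\big)^{\frac2{4-\sigma}}\Big\}\le1 .$$

For $\sigma\ge4/3$, the second is nonincreasing and the other two are nondecreasing. The supremum equals $Ds^{\sigma-2}$ at the point where both others have reached the second,
$$s=\max\big\{\sqrt{D/T},\ \alpha^{1/\sigma}\big\}\le1 .$$

Substitute these values and apply Theorems 2 and 3. ∎

**Proof of Corollary 2.** By (1),
$$\sup_T\Gamma=D\sup_{0<s\le1}\frac{c(s)}{s^2}\min\Big\{1,\sqrt{c(s)/\alpha}\Big\}.$$
The expression inside the supremum is bounded on $[\alpha,1]$. For $s\le\alpha$ we have $c(s)\le\alpha$, so it equals $\alpha^{-1/2}(c(s)/s^{4/3})^{3/2}$. Apply Theorems 2 and 3. ∎

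**Proof of Corollary 3.** We have $\lambda\ge1\ge\alpha$. For $r\ge0$, put $u=\lambda r^2/\alpha$. Since $p\le\sigma\le2$,
$$r^\sigma=\alpha u^{\sigma/2}\le\alpha(u^{p/2}+u)=\psi_{\alpha,\lambda}(r).$$
So the left side of Theorem 1 dominates the regret against $y$.

Let $\xi=D/(\alpha^{2/\sigma}T)\le1$ and $\theta=2/(3-b)\in[\sigma/2,1]$. Corollary 1 reads $\Gamma=\alpha T\xi^\theta$, and $\lambda\le\lambda D=\alpha T\xi\le\Gamma$. The choice $\delta=\xi^{1/(3-b)}$ gives
$$\alpha T\delta^2=\lambda\delta^{b-1}D=\Gamma,$$
which proves the first claim. For the second, use $\omega_\delta\le1$ on $[0,1]$ and let $\delta\to0$. ∎

**Proof of Proposition 1.** Put $\gamma_0=2^{-9}(D/T)^{1-\sigma/2}$.

*Case $\gamma\ge\gamma_0$.* Let $s=(\gamma/2)^{1/(2-\sigma)}\le1/2$. Alternate the losses
$$\tfrac12x^2-\tfrac s\gamma x\qquad\text{and}\qquad\tfrac12(x-s)^2+\tfrac s\gamma x .$$
MD-OA alternates between $s$ and $0$. Against the constant comparator $0$, each pair of rounds gives regret at least $s^\sigma-s^2/\gamma=s^\sigma/2$. The total is at least $Ts^\sigma/4=\Omega_\sigma(T(D/T)^{\sigma/2})$.

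*Case $\gamma<\gamma_0$.* Let $n=\min\{T,\lfloor1/(4\gamma_0)\rfloor\}$, and form $m=\min\{\lfloor T/n\rfloor,\lfloor D\rfloor\}$ blocks of $n$ rounds. In each block use $\frac12(x-y)^2$, where $y$ is an endpoint of $\mathcal X$ farthest from the decision preceding the block. Keep the last loss in any remaining rounds.

MD-OA moves at most $\gamma$ per round, so it stays at distance at least $1/4$ from $y$ throughout the block. It therefore pays at least $mn/32$. The comparator that follows the endpoints has path length and cost at most $m-1$. If $m\ge2$, then $n\ge128$. The regret is thus at least
$$\frac{mn}{64}=\Omega\big(\min\{T,D/\gamma_0\}\big)=\Omega\big(T^{1-\sigma/2}D^{\sigma/2}\big).\qquad∎$$
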